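# Exact simulation of Kullback–Leibler projected Gaussian process densities: the cost of a second constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang and Rao (2022) impose one marginal distribution on a sigmoid Gaussian process density, and simulate the resulting model exactly from finitely many values of the process. Their density is the Kullback–Leibler projection of the unconstrained one. We study the same projection under several marginal and moment constraints. We work on the unit cube, with a continuous positive centering density that satisfies the constraints and a Gaussian process with full support.

We prove that once any non-redundant marginal or moment constraint is added to a marginal constraint, finitely many values of the process yield neither an exact sampler nor a nonnegative unbiased density estimator. We then truncate the sigmoid below at $\kappa$. For marginals on disjoint sets of coordinates, we find the optimal number of evaluations, in probability as $\kappa\to0$, at almost every sample path. It has order $\log(1/\kappa)$ for one marginal with moments, and order $1/\kappa$ for two or more marginals. For overlapping marginals we prove a lower bound $\kappa^{-\tau}$ on a set of paths of positive prior probability. The exponent is explicit and exceeds one for every non-decomposable family of marginals.

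## 1 Introduction

Gaussian process priors on densities involve intractable integrals, yet some can be used without discretization error. Tang and Rao [1] draw a block of coordinates $X_A$ from a prescribed marginal. They propose the other coordinates from a centering distribution and accept with probability $\sigma(\lambda(X))$, where $\lambda$ is a Gaussian process (GP) and $\sigma$ is the sigmoid. Only finitely many values of $\lambda$ are needed, and their exact MCMC algorithm rests on this fact. They leave two extensions open: several marginals, and functionals such as a mean.

Their model has a canonical extension to both problems. Among all densities with the given marginal, theirs is the closest in Kullback–Leibler (KL) divergence to the unconstrained sigmoid GP density. This definition applies to any linear constraints. With two marginals it gives the static Schrödinger bridge, or entropic optimal transport plan. We show that, among systems containing a marginal constraint, the case treated in [1] is the only one where this projection can be simulated exactly from point evaluations.

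To see the obstruction, fix both marginals on the unit square. Take a vertical strip whose width is a large multiple of $\kappa$. Multiply $\sigma(\lambda)$ on the strip by $\kappa$, except where it crosses a much thinner band of rows. The column constraint scales the whole strip back up by $1/\kappa$, so the rows in the band send nearly all their mass into the strip. A sampler that never visits the strip cannot detect this. It puts too much mass on the rest of the band, and other runs cannot take that mass back.

A known floor $\kappa$ on the link function limits how thin such a strip can be. For disjoint marginals we determine the order of the number of evaluations that is then necessary and sufficient. When marginals overlap, several rescalings can multiply, and the lower bound becomes larger.

## 2 Related work

The sigmoid GP density is due to Adams et al. [2], and the data augmentation used in [1] to Rao et al. [3]. Kessler et al. [4] impose a marginal on a prior by KL projection. We use the general theory of these projections from Csiszár [5].

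For disjoint marginals without moments, Carlier and Laborde [6] obtain bounded potentials by an inverse function argument. Our Lemma 1 follows their approach. Rigollet and Stromme [7] give rates for estimating entropic couplings, and Augustino et al. [8] give query lower bounds for approximately solving discrete transport problems. Those results concern approximation, whereas ours concern one exact draw.

The closest ideas come from Bernoulli factories. Keane and O'Brien [9] characterize the functions of an unknown probability that can be simulated, and Paes Leme and Schneider [10] treat finitely many probabilities. Our logarithmic lower bound adapts their polynomial-boundedness obstruction, and Lemma 6 adapts the recursion of [9]. Jacob and Thiery [11] rule out certain nonnegative unbiased estimators by modifying an unbounded input on a rare event. We use the same principle. Here, however, $\sigma(\lambda)$ is bounded, so the amplification must come from the constraints.

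Combinatorial Bernoulli factories [12] assume that the input already satisfies the constraints. Lee [13] bounds the accuracy of exact couplings under a mean sampling budget, using a change-of-measure argument of the kind that proves our Theorem 4. We know of no earlier impossibility theorem, or sharp evaluation count, for exact simulation of KL projections.

## 3 Problem statement and main results

Let $\mathcal X=[0,1]^d$. For $B\subset\{1,\dots,d\}$, write $h_B(x_B)=\int h\,dx_{B^c}$, regarded also as a function on $\mathcal X$. We fix:

- a continuous, strictly positive centering density $\pi_0$;
- a family $\mathcal A=\{A_1,\dots,A_k\}$ of $k\ge1$ nonempty sets of coordinates, none containing another;
- continuous functions $\varphi_1,\dots,\varphi_m$, with $m\ge0$, no nontrivial linear combination of which has the form $\sum_j a_j(x_{A_j})$.

The conditions on $\mathcal A$ and on linear combinations only remove redundant constraints. Let $\mathcal F$ be the set of densities $f$ with
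$$f_{A_j}=(\pi_0)_{A_j}\quad(j\le k),\qquad \int\varphi_l f=\int\varphi_l\pi_0\quad(l\le m).$$

### 3.1 The projected model

A *weight* is a Borel function $K:\mathcal X\to(0,1]$ with $\inf K>0$. Its projection is
$$f_K=\arg\min_{f\in\mathcal F}H_K(f),\qquad H_K(f)=\int f\log\frac{f}{\pi_0K}.$$
The set $\mathcal F$ is convex, is closed in $L^1$, and contains $\pi_0$. By [5], $f_K$ therefore exists, is unique, and satisfies
$$\mathrm{KL}(f\,|\,f_K)\le H_K(f)-H_K(f_K)\qquad(f\in\mathcal F).\tag{1}$$

Let $\Pi$ be the law of a GP with continuous paths whose reproducing kernel Hilbert space (RKHS) is dense in $C(\mathcal X)$. The squared exponential kernel used in [1] is an example. For $\kappa\in[0,1)$, put $\sigma_\kappa=\max(\sigma,\kappa)$. The model is
$$\lambda\sim\Pi,\qquad X\mid\lambda\sim f_{\sigma_\kappa(\lambda)}.$$
For $k=1$, $m=0$ and $\kappa=0$, the chain rule for KL divergence shows that this is the model of [1] with its parameters fixed.

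A *sampler* is a measurable randomized rule that evaluates $\lambda$ at adaptively chosen points, stops after $N$ evaluations, and returns $X$. It may know $\Pi$, $\kappa$ and the constraints, and its other computations are unrestricted. Write $P_\lambda$ for probability given $\lambda$. The sampler is *exact* if, for $\Pi$-almost every $\lambda$, it stops almost surely and $X\sim f_{\sigma_\kappa(\lambda)}$.

Let $W$ be the space of functions $\sum_j a_j(x_{A_j})+\sum_l\beta_l\varphi_l$ with bounded $a_j$. Call $K$ *regular* if $f_K=\pi_0Ke^w$ for some $w\in W$, and call $\lambda$ regular if $\sigma(\lambda)$ is. All proofs are in Appendix A.

**Lemma 1.** *Every $\lambda$ with $\|\lambda\|_\infty$ small enough is regular, and this ball has positive prior probability. If the $A_j$ are disjoint, every weight is regular. In that case, for each $b>0$ there is $G(b)$ such that $G(b)^{-1}\le f_K\le G(b)$ whenever $K\ge b$.*

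### 3.2 Impossibility and lower bounds

**Theorem 1.** *For the sigmoid link ($\kappa=0$), an exact sampler exists if and only if $k=1$ and $m=0$.*

To quantify this, call the sets $A_j\cap V$ the *traces* on $V$, and let $\mu(V)$ be the number of distinct maximal traces. For $k\ge2$ define
$$\tau=\max_{A\in\mathcal A,\ \emptyset\ne I\subset A^c}\frac{\mu(A\cup I)-1}{|I|}.$$
Taking $I$ to be a single coordinate from another member of $\mathcal A$ shows that $\tau\ge1$. For disjoint sets, $\mu(A\cup I)-1$ counts the sets that meet $I$, so $\tau=1$. Put
$$r(\kappa)=\begin{cases}\log(1/\kappa),&k=1,\ m\ge1,\\ \kappa^{-\tau},&k\ge2.\end{cases}$$

**Theorem 2.** *Suppose $k\ge2$ or $m\ge1$. Let $\kappa\downarrow0$ along a sequence, and take any exact sampler for each $\kappa$. For $\Pi$-almost every regular $\lambda$, there is $c>0$ such that $P_\lambda(N\ge c\,r(\kappa))\ge c$ for all small $\kappa$.*

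For a fixed path, the target density stops depending on $\kappa$ once $\kappa<\min\sigma(\lambda)$. The cost still diverges, because the sampler must also be exact on other paths. The next lemma makes this precise. A *simple set* is a finite union of closed, possibly degenerate, boxes with rational corners.

**Lemma 2.** *Fix $\kappa\ge0$ and an exact sampler. The following holds for $\Pi$-almost every $\lambda$ with $\sigma(\lambda)\ge\kappa$. If $T$ is simple, and $K'\ge\kappa$ is a weight equal to $\sigma(\lambda)$ on $T$, then for every Borel set $B$,*
$$P_\lambda(\text{all evaluations lie in }T,\ X\in B)\le\int_Bf_{K'}.$$

The weight $K'$ may be discontinuous even when the GP has analytic paths. Smoothness of the prior therefore does not help.

### 3.3 Exact prior simulation at the optimal cost

**Theorem 3.** *Suppose the $A_j$ are disjoint, and $k\ge2$ or $m\ge1$. For each $\kappa>0$, Algorithm 1 is exact for every continuous $\lambda$. For each such $\lambda$, there is $C$ such that $P_\lambda(N\le C\,r(\kappa))\to1$ as $\kappa\to0$.*

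With Theorem 2 and Lemma 1, this determines the optimal order at almost every path. The key is a one-sided stability bound, which limits the effect of unseen small values.

**Lemma 3.** *Under the assumptions of Theorem 3, let $0<\kappa\le b<1$ and let $K\ge\kappa$ be a weight. Put $g=f_{\max(K,b)}$, and let $\eta$ be the Lebesgue measure of $\{K<b\}$. There is $C_b$, independent of $K$ and $\kappa$, such that*
$$f_K\ge g\exp\{-C_b\,r(\kappa)\,\eta\}\quad\text{almost everywhere on }\{K\ge b\}.$$

> **Algorithm 1.** An exact draw from $f_K$, where $K=\sigma_\kappa(\lambda)$.
>
> 1. Evaluate $K$ at the first $\lceil r(\kappa)\rceil$ points of a fixed dense sequence. Round half the smallest value down to a power of two. Let $b$ be the larger of this number and $\kappa$.
> 2. Draw $X\sim g=f_{\max(K,b)}$.
> 3. Evaluate $K$ at $X$ and at $n_0=\lceil C_br(\kappa)\rceil+1$ independent uniform points. If every value is at least $b$, return $X$.
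> 4. Otherwise, return a draw from the density proportional to $f_K-g\,\mathbf 1\{K\ge b\}(1-\eta)^{n_0}$.

Steps 2 and 4 use the Bernoulli factories of Appendix A.4, and neither requires the value of $\eta$.

### 3.4 Other ways of imposing the constraints

One might replace the KL projection by another correction. A worst-case lower bound remains, provided that the correction nearly preserves densities that already satisfy the constraints.

**Theorem 4.** *Let $\pi_0$ be uniform, $k\ge2$, $m=0$, $0<\kappa<1/2$ and $\varepsilon\ge0$. Suppose that for every continuous $\lambda$ with $\sigma(\lambda)\ge\kappa$, a sampler stops almost surely and its output has the prescribed marginals. Let $\mathcal L$ consist of those $\lambda$ that also satisfy $2\sigma(\lambda)\in\mathcal F$. If the output law is within total variation $\varepsilon$ of $2\sigma(\lambda)$ for all $\lambda\in\mathcal L$, then*
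$$\sup_{\lambda\in\mathcal L}\mathbb E_\lambda N\ge\frac1{108(\kappa+\varepsilon)}-1.$$

With one marginal, the sampler of [1] uses two evaluations on average on the corresponding class.

## 4 Posterior inference

The MCMC algorithm of [1] augments each observation with its rejected proposals. It uses a representation
$$f_{\sigma(\lambda)}(x)=\int q\big(x,y,\lambda(z(x,y))\big)\,\zeta(dy),\tag{2}$$
where $q\ge0$, $\zeta$ is a $\sigma$-finite measure, and $z(x,y)$ is a finite list of points. Pseudo-marginal methods use nonnegative unbiased estimates of the density instead. Neither device survives a second constraint.

**Theorem 5.** *Suppose $k\ge2$ or $m\ge1$. No rule using finitely many evaluations returns a nonnegative unbiased estimate of $f_{\sigma(\lambda)}(x)$ for almost every $(x,\lambda)$. In particular, no measurable representation (2) exists.*

## 5 Examples

### 5.1 Two variables

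Consider pollution and temperature, as in [1], on a bounded range and with a known pollution marginal. With this constraint alone, the cost at a given path stays bounded as $\kappa\to0$. Prescribing the mean temperature as well raises the optimal cost to order $\log(1/\kappa)$. Prescribing the whole temperature marginal raises it to order $1/\kappa$.

The last case is entropic optimal transport with cost $-\log K$. If the cost is only known to lie in $[0,\Lambda]$, an exact draw needs order $e^\Lambda$ evaluations as $\Lambda\to\infty$, even though the actual cost stays fixed.

### 5.2 Overlapping marginals

Fixing all $s$-dimensional marginals, with $s<d$, gives $\tau\ge(\binom ds-1)/(d-s)$. All pairwise marginals thus require at least order $\kappa^{-(d+1)/2}$ evaluations at almost every regular path. For three variables this is $\kappa^{-2}$.

More generally, join two coordinates when some $A_j$ contains both. The family is *decomposable* if this graph is chordal and each of its cliques with at least two vertices lies in some $A_j$. A chordless cycle of length $\ell\ge4$ has $\ell$ maximal traces and gives $\tau\ge(\ell-1)/(\ell-2)$. A minimal uncovered clique of size $\ell\ge3$ gives $\tau\ge\ell-1$. Both bounds use the monotonicity of $\mu$, shown in Appendix A.3. Hence $\tau>1$ for every non-decomposable family.

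## 6 Conclusions

For KL projected sigmoid GP densities, the exact simulation and data augmentation of [1] do not extend to any further non-redundant marginal or moment constraint. For disjoint marginals, a floor on the link restores exact simulation, and we have found the order of its cost.

Theorem 3 bounds the number of evaluations in probability. It does not bound the expectation, and its sampler is not designed for practical use. For overlapping marginals we have only lower bounds, and we do not claim that $\tau$ is sharp. Theorems 1 and 5 do not exclude other constrained priors, or algorithms that obtain more than point values of the process.

## Appendix A: Proofs

Constants may depend on $\pi_0$ and the constraints. Identities between densities hold almost everywhere.

### A.1 Basics of the projection

The maps $P_j:h\mapsto h_{A_j}$ are commuting orthogonal projections on $L^2(\mathcal X)$. Hence $L=\mathrm{Id}-\prod_j(\mathrm{Id}-P_j)$ projects onto the sum of their ranges. Orthonormalize the functions $\varphi_l-L\varphi_l$ to obtain continuous functions $\psi=(\psi_1,\dots,\psi_m)$ whose $A_j$-marginals vanish. Put
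$$Dh=Lh+\sum_l\psi_l\int\psi_lh.$$
This is a symmetric projection, bounded on $L^1$ and $L^\infty$, and it maps $L^\infty$ onto $W$. We use three facts.

- **(a)** An integrable $f\ge0$ lies in $\mathcal F$ if and only if $D(f-\pi_0)=0$.
- **(b)** We have $(Dh)_{A_j}=h_{A_j}$ and $\|Dh\|_\infty\le C(\max_j\|h_{A_j}\|_\infty+\|h\|_1)$.
- **(c)** If $f=\pi_0Ke^w\in\mathcal F$ with $w\in W$, then $f=f_K$. Indeed, $H_K(h)=\mathrm{KL}(h|f)+\int\pi_0w$ for all $h\in\mathcal F$.

**Lemma 4.** *If $G^{-1}\le f\le G$, the operator $\mathcal T_fv=D(fv)$ is invertible on $W$. The operator $M_f=\mathcal T_f^{-1}D$ has norm at most $C(G)$ for both $\|\cdot\|_\infty$ and $\|\cdot\|_1$.*

**Proof.** Let $v\in W$ and $h=\mathcal T_fv$. From $\int fv^2=\int hv$ we get $\|v\|_2\le G\|h\|_\infty$. Write $v=u+\beta\cdot\psi$ with $u=Lv$. Then $(fu)_{A_j}=h'_{A_j}$ for every $j$, where $h'=h-f\,\beta\cdot\psi$ satisfies $\|h'\|_\infty\le C\|h\|_\infty$.

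Put $n_B=\|(u^2)_B\|_\infty^{1/2}$, so that $n_\emptyset\le G\|h\|_\infty$. Let $E_J$ integrate out the coordinates in $J$. For $B\ne\emptyset$, split $u=u'+u''$ with $u'=\prod_{i\in B}(\mathrm{Id}-E_{\{i\}})u$.

The function $u'$ is a sum of functions of $x_{A_j}$ with $A_j\supset B$. Therefore $(fuu')_B=(h'u')_B$. In the $L^2$ norm of a slice with $x_B$ fixed, this gives
$$G^{-1}\|u'\|\le\|h'\|_\infty+G\|u''\|.$$
The function $u''$ is a signed sum of terms $E_Ju$ with $\emptyset\ne J\subset B$. By Jensen's inequality, each has slice norm at most $n_{B\setminus J}$. Thus
$$n_B\le C\Big(\|h\|_\infty+\max_{B'\subsetneq B}n_{B'}\Big).$$
Induction up to $B=\{1,\dots,d\}$ gives $\|v\|_\infty\le C(G)\|\mathcal T_fv\|_\infty$.

This bound holds along the path $f_s=1+s(f-1)$, and $\mathcal T_{f_0}$ is the identity. Neumann series therefore carry invertibility from $s=0$ to $s=1$, in a number of steps depending only on $G$. Finally, $M_f$ is symmetric, so the $L^1$ bound follows by duality. ∎

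**Lemma 5.** *There is $\delta(G)>0$ with the following property. Let $G^{-1}\le f\le G$, and let $\Phi$ map the unit ball of $(W,\|\cdot\|_\infty)$ into $W$, with supremum and Lipschitz constant at most $\delta(G)$. Then*
$$D(fe^v-f)+\Phi(v)=0$$
*has a solution with $\|v\|_\infty\le1$. The iteration $v\mapsto-M_f[f(e^v-1-v)+\Phi(v)]$, started at zero, is within $2^{-n}$ of this solution after $n$ steps.*

**Proof.** On the ball of radius $s\le1$, the map $v\mapsto f(e^v-1-v)$ is bounded by $Gs^2$ and is $2Gs$-Lipschitz. Choose $s$ with $2C(G)Gs\le1/4$, and then $\delta$ with $C(G)\delta\le s/4$. The iteration maps this ball into itself and contracts by a factor $1/2$. Its fixed point solves the equation. ∎

**Proof of Lemma 1.** Suppose $K$ is regular and $G^{-1}\le f_K\le G$. Apply Lemma 5 with $\Phi(v)=D(f_K(K'/K-1)e^v)$. By (a) and (c), every weight $K'$ with $\|\log(K'/K)\|_\infty\le\delta'(G)$ is regular, for some $\delta'(G)>0$. Constant weights are regular, with projection $\pi_0$. This proves the first claim, since a dense RKHS gives $\Pi$ full support.

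Now let the $A_j$ be disjoint. Every $w\in W$ can be written as
$$w=\sum_ja_j+\beta\cdot\psi,\qquad \sum_j\|a_j\|_1+\|\beta\cdot\psi\|_\infty\le C\|w\|_1,\tag{3}$$
with $a_j=w_{A_j}-(1-1/k)\int w$.

Suppose $K\ge b$ is regular, and write $f=f_K=\pi_0Ke^w$. Since $\int(f-\pi_0)w=0$,
$$\mathrm{KL}(f|\pi_0)+\mathrm{KL}(\pi_0|f)=\int(f-\pi_0)\log K\le\log(1/b).$$
Also $\int\pi_0(\log(f/\pi_0))_+\le1$. Together these bound $\|w\|_1$ in terms of $b$. The $j$th marginal constraint reads
$$e^{-a_j}=\mathbb E_{\pi_0}[Ke^{w-a_j}\mid x_{A_j}].$$
The other $a_i$ do not depend on $x_{A_j}$, so Jensen's inequality and (3) bound each $a_j$ from above. Inserting these upper bounds in the same identity bounds each $a_j$ from below. This gives $G(b)$ for regular weights.

For an arbitrary $K\ge b$, move along $K^t$, $0\le t\le1$, in steps of length at most $\delta'(G(b))/\log(1/b)$. Each step preserves regularity. ∎

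### A.2 Proof of Lemma 2

For use in Theorem 5, we allow the sampler to return also an importance weight $\omega\ge0$. Exactness then means $\mathbb E_\lambda[\omega\mathbf 1\{X\in B\}]=\int_Bf_{\sigma_\kappa(\lambda)}$ for all $B$, and $P_\lambda$ denotes the law of the run reweighted by $\omega$. This is still a probability measure. Ordinary samplers have $\omega=1$.

*Continuity of the projection.* Suppose that $K_n\to K$ in measure, with a common positive lower bound. By (1) and the optimality of $f_{K_n}$,
$$\mathrm{KL}(f_{K_n}|f_K)\le\int(f_{K_n}-f_K)\log(K_n/K).$$
The densities $f_{K_n}$ are uniformly integrable, because $\mathrm{KL}(f_{K_n}|\pi_0)\le H_{K_n}(\pi_0)$ is bounded. The right side therefore tends to zero. By Pinsker's inequality, $f_{K_n}\to f_K$ in $L^1$.

*Changing the path off $T$.* We may assume that no point is evaluated twice. Fix $T$, $B$, a continuous $h$ vanishing on $T$, and a bounded continuous $\Psi\ge0$ on $C(\mathcal X)$. Let $U$ be the sampler's random seed, and put
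$$Y(\lambda,U)=\omega\,\mathbf 1\{N<\infty,\ \text{all evaluations lie in }T,\ X\in B\}.$$
Choose $h_n$ in the RKHS with $h_n\to h$ uniformly. By the Cameron–Martin theorem, the law of $\lambda+h_n$ is equivalent to $\Pi$. Exactness then gives
$$\mathbb E[\Psi(\lambda)Y(\lambda+h_n,U)]\le\mathbb E\Big[\Psi(\lambda)\int_Bf_{\sigma_\kappa(\lambda+h_n)}\Big].\tag{4}$$

For a list $z$ of distinct points, $\lambda(z)$ has nonsingular covariance, since the RKHS is dense. Let $q_z(y)$ be its density at $y$, multiplied by $\mathbb E[\Psi(\lambda)\mid\lambda(z)=y]$. This is continuous in $y$, because changing $y$ shifts the conditional law by a function linear in $y$.

Given $U$ and the previous answers, the next evaluation point is fixed. Successive Gaussian conditioning thus writes the left side of (4) as
$$\sum_{j\ge0}\mathbb E_U\int_{\mathbb R^j}Y_j(U,y)\,q_z\big(y-h_n(z)\big)\,dy.$$
Here $z=z(U,y)$ lists the points chosen when the answers are $y$. The factor $Y_j$ is the value of $Y$ if the run stops after exactly these $j$ answers, and is zero otherwise.

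Wherever $Y_j>0$, the points lie in $T$, so $h_n(z)\to0$. Apply Fatou's lemma on the left of (4), and continuity of the projection on the right. This gives
$$\mathbb E[\Psi(\lambda)Y(\lambda,U)]\le\mathbb E\Big[\Psi(\lambda)\int_Bf_{\sigma_\kappa(\lambda+h)}\Big].$$
Since $\Psi$ is arbitrary, the claimed inequality holds almost surely for $K'=\sigma_\kappa(\lambda+h)$.

*One null set for all choices.* Discard the null sets for all simple $T$, all $B$ in a countable generating algebra, and a countable dense set of $h$ vanishing on $T$. A monotone class argument and continuity extend the inequality to all such $h$ and all Borel $B$. By the theorems of Lusin and Tietze, any $K'$ in the statement is a limit in measure of continuous functions that agree with $\sigma(\lambda)$ on $T$ and take values in $[\inf K',1)$. These have the form $\sigma_\kappa(\lambda+h)$ with $h=0$ on $T$. Continuity of the projection completes the proof. ∎

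### A.3 Proofs of Theorems 1, 2 and 5

**Proof of Theorem 2.** Fix a regular $\lambda$ outside the countably many null sets of Lemma 2. Put $K=\sigma(\lambda)$, $b=\min K$ and $f=f_K$, and choose $G$ with $G^{-1}\le f\le G$. Assume $\kappa<b/4$.

***Case $k=1$, $m\ge1$.*** Write $A=A_1$ and fix $i\in A$. The function $\psi_1$ is nonzero with mean zero, so $B=\{\psi_1\le-s\}$ has positive measure for some $s>0$. Let $T=\{x:x_i\in S\}$, where $S$ is a finite union of closed rational intervals of total length $\rho$. Put $t=\log(b/(4\kappa))/(2\|\psi_1\|_\infty)$ and
$$f'=\begin{cases}fe^{t\psi_1}\,f_A/(fe^{t\psi_1})_A&\text{on }T,\\ f-\gamma\cdot\psi&\text{off }T.\end{cases}$$
Then $f'_A=f_A$ for every vector $\gamma$.

The Gram matrix of $\psi$ over $T^c$ is $\mathrm{Id}+O(\rho)$, and $|\int_T(f'-f)\psi_l|\le2G\rho\|\psi_l\|_\infty$. We can therefore choose $\gamma=O(\rho)$, uniformly in $t$ and $S$, so that $\int(f'-f)\psi=0$. Fix a rational $\rho$ small enough that $f/2\le f'\le2f$ off $T$. Then $f'\in\mathcal F$.

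Define $K'=K$ on $T$, and
$$K'=K\,\frac{f'}{2f}\,e^{-t(\psi_1+\|\psi_1\|_\infty)}\quad\text{off }T.$$
The choice of $t$ gives $\kappa\le K'\le1$. The functions $\log(f'/(\pi_0K'))$ and $\log(f/(\pi_0K))$ differ by $t\psi_1$ plus a bounded function of $x_A$. Hence $f'=f_{K'}$ by (c). Jensen's inequality gives $(fe^{t\psi_1})_A\ge1/G$, so $f'\le G^3e^{-ts}$ on $B\cap T$.

Now cut $[0,1]$ into $M$ equal intervals, where $\rho M\ge2n$ is a positive integer. Let $S$ consist of $\rho M$ of them, chosen uniformly and independently of the run. Any $n+1$ given points lie in $T$ with probability at least $(\rho/2)^{n+1}$. Apply Lemma 2 to $B\cap T$ and average over $S$:
$$P_\lambda(N\le n,\ X\in B)\le(2/\rho)^{n+1}G^3e^{-ts}.\tag{5}$$
For $n=\lfloor c\log(1/\kappa)\rfloor$ and small $c$, the right side tends to zero. Since $P_\lambda(X\in B)=\int_Bf>0$, the claim follows.

***Case $k\ge2$.*** Note first that $\mu$ is increasing. Indeed, each maximal trace on a smaller set is the restriction of a maximal trace on a larger one.

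Choose $(A,I)$ attaining $\tau$ with $|I|$ as small as possible, and put $V=A\cup I$. Let $\mathcal C$ consist of the maximal traces on $V$ other than $A$. There are $p=\tau|I|$ of them, and each meets $I$.

*The modified weight.* Put $\theta=\kappa/b$ and fix $\Gamma\ge1$. For small $\kappa$, choose reciprocals of integers $\eta$ and $\rho$ with
$$\Gamma\theta^\tau\le\eta\le2\Gamma\theta^\tau,\qquad\rho\le\theta^{p+1}.$$
Let $S$ be one of the $1/\eta$ open intervals $(j\eta,(j+1)\eta)$. Let $R=\prod_{i\in A}R_i$ be one cube in a partition of $[0,1]^A$ into cubes of side $\rho$, and put $\mathcal R=\{x:x_A\in R\}$. Define
$$J(x)=\{i\in A:x_i\in R_i\}\cup\{i\in I:x_i\in S\},\qquad \nu(J)=\#\{C\in\mathcal C:C\subset J\}.$$
Write $\nu=\nu(J(x))$. This function lies in $W$, since each $C\in\mathcal C$ is contained in some $A_j$.

Let $K'=\theta K$ where $\nu\ge1$ and $x\notin\mathcal R$, and let $K'=K$ elsewhere. Then $K'\ge\kappa$. On the simple set $T=\{x:x_i\notin S\text{ for all }i\in I\}$, we have $\nu=0$ and $K'=K$.

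*Its projection.* For $v\in W$ with $\|v\|_\infty\le1$, put
$$F(v)=\begin{cases}fe^v\,\theta^{-(\nu-1)_+}&\text{off }\mathcal R,\\[2pt] fe^v\,\theta^{-\nu}\,\dfrac{(fe^v)_A}{(fe^v\theta^{-\nu})_A}&\text{on }\mathcal R.\end{cases}$$
Then $\log(F(v)/(\pi_0K'))\in W$. By (a) and (c), $F(v)=f_{K'}$ whenever $v$ solves the equation of Lemma 5 with $\Phi(v)=D(F(v)-fe^v)$. We check that the supremum and Lipschitz constant of $\Phi$ tend to zero with $\kappa$, uniformly in $R$ and $S$.

The part of $F(v)-fe^v$ on $\mathcal R$ has zero $A$-marginal. Its size and Lipschitz constant are at most $C\theta^{-p}$, because $F(v)\le eG\theta^{-p}$ and $\log F$ is $3$-Lipschitz in $v$. The integral of $\mathbf 1_{\mathcal R}$, and its marginal on any other member of $\mathcal A$, are at most $\rho$. By (b), this part contributes $O(\rho\theta^{-p})=O(\theta)$.

The part off $\mathcal R$ has size and Lipschitz constant bounded pointwise by
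$$eG\sum_{J\subset V:\ \nu(J)\ge2}\theta^{1-\nu(J)}\,\mathbf 1\{J\subset J(x)\}.$$
By (b), it suffices to bound the $B$-marginal of each summand for $B\in\mathcal A$. If $J\setminus B$ meets $A$, this marginal is at most $\rho\theta^{-p}\le\theta$. Otherwise $I'=J\setminus B$ lies in $I$, and the marginal is at most
$$\theta^{1-\nu(J)}\eta^{|I'|}\le(2\Gamma)^d\,\theta^{\tau|I'|-(\nu(J)-1)}.$$

We claim that the last exponent is positive. The set $I'$ is nonempty, since the trace $B\cap V$ cannot contain two distinct maximal traces. The sets counted by $\nu(J)$ are maximal traces on $J$, so $\nu(J)\le\mu(J)\le\mu(B\cup I')$. If $|I'|<|I|$, the minimality of $|I|$ gives $\nu(J)-1<\tau|I'|$. If $I'=I$, then $\nu(J)-1<p=\tau|I'|$. This proves the claim.

Lemma 5 therefore applies for all small $\kappa$, and $f_{K'}=F(v)$ for some $\|v\|_\infty\le1$.

*The lost mass.* On $\mathcal R$, we have $\nu=p$ whenever all coordinates in $I$ lie in $S$. Hence
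$$(fe^v\theta^{-\nu})_A\ge\frac{\eta^{|I|}\theta^{-p}}{eG}\ge\frac{\Gamma}{eG}\quad\text{on }\mathcal R.$$
It follows that $f_{K'}\le(eG)^3/\Gamma$ on $\mathcal R\cap T$. The set $T$ does not depend on $R$. Applying Lemma 2 to $\mathcal R\cap T$ and summing over the cubes $R$ gives
$$P_\lambda(\text{all evaluations and }X\text{ lie in }T)\le(eG)^3/\Gamma.$$

Finally, choose $S$ uniformly and independently of the run. Any $n+1$ given points all lie in $T$ except with probability at most $(n+1)d\eta$. Therefore
$$P_\lambda(N\le n)\le\frac{(eG)^3}{\Gamma}+2d\Gamma(n+1)(\kappa/b)^\tau.\tag{6}$$
Take $\Gamma=4(eG)^3$ and $n=\lfloor c\kappa^{-\tau}\rfloor$ with $c$ small. The right side is then at most $1/2$ for small $\kappa$. ∎

**Proof of Theorem 1.** For $k=1$ and $m=0$, the rejection sampler of [1] is exact. Otherwise, suppose that an exact sampler exists for the sigmoid link. Lemma 2 then applies to weights $K'$ with any positive lower bound. So (5) or (6) holds for this one sampler and every sufficiently small auxiliary value of $\kappa$. Letting $\kappa\to0$ gives $P_\lambda(N=\infty)>0$ for almost every regular $\lambda$. By Lemma 1, this contradicts exactness. ∎

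**Proof of Theorem 5.** Given such an estimator, draw $X$ uniformly and let $\omega$ be the estimate at $X$. This is an exact weighted sampler in the sense of Appendix A.2. The preceding proofs use only Lemma 2 and the law of $X$ under $P_\lambda$, so they give the same contradiction. A representation (2) would yield such an estimator by importance sampling, with $y$ drawn from a probability measure equivalent to $\zeta$. ∎

### A.4 Proof of the matching upper bound

Throughout this subsection the $A_j$ are disjoint.

**Proof of Lemma 3.** Put $\Lambda=\log(1/\kappa)$, $G=G(b)$ and $u=K/\max(K,b)\in[\kappa,1]$. By Lemma 1, $f=f_K=gue^v$ for some $v\in W$. Since $\int(f-g)v=0$,
$$\mathrm{KL}(f|g)+\mathrm{KL}(g|f)=\int(f-g)\log u\le\int g\log(1/u)\le G\eta\Lambda.$$
Let $\ell=\log(f/g)$ and $\Delta=e^\ell-1-\ell\ge0$. Then $\int g\Delta=\mathrm{KL}(g|f)$. The equation $D(f-g)=0$ gives
$$v=-M_g(g\log u+g\Delta).$$
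By Lemma 4, $\|v\|_1\le C\eta\Lambda$. Here and below, $C$ may depend on $b$ but not on $\kappa$.

Decompose $v=\sum_ja_j+\beta\cdot\psi$ as in (3). Then $\sum_j\|a_j\|_1+\|\beta\cdot\psi\|_\infty\le\epsilon$, where $\epsilon=C\eta\Lambda$. The marginal constraints say that
$$e^{-a_j}=\mathbb E_g[ue^{v-a_j}\mid x_{A_j}].\tag{7}$$
If $k=1$, this gives $a_1\ge-\epsilon$. Hence $v\ge-2\epsilon$, as required.

Let $k\ge2$, and let $\eta_j$ be the $A_j$-marginal of $\mathbf 1\{K<b\}$, so that $\int\eta_j=\eta$. The conditional densities in (7) are at most $G^2$. Jensen's inequality gives
$$a_j\le\Lambda\min(1,G^2\eta_j)+G^2\epsilon.$$
By convexity, $\kappa^{-s}\le1+s/\kappa$ for $s\in[0,1]$. Thus $e^{a_j}\le e^{G^2\epsilon}(1+G^2\eta_j/\kappa)$.

Insert these bounds in (7) and use $u\le1$. The $\eta_i$ depend on disjoint sets of coordinates, so
$$e^{-a_j}\le e^{kG^2\epsilon}\Big[1+G^2\big((1+G^2\eta/\kappa)^{k-1}-1\big)\Big]\le\exp\big(kG^2\epsilon+kG^4\eta/\kappa\big).$$
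The last step uses $1+G^2(y-1)\le y^{G^2}$ for $y\ge1$. Since $\Lambda\le1/\kappa$, we obtain $v\ge-C\eta/\kappa$. On $\{K\ge b\}$ we have $u=1$, and the lemma follows. ∎

Fix $b>0$, and consider uniformly bounded quantities $F=F_K(x)$ defined for weights $K\ge b$. Call $F$ *estimable* if, for every $\epsilon>0$, some rule with a bounded number of evaluations of $K$ estimates $F_K(x)$ with mean absolute error at most $\epsilon$. This must hold for all $K\ge b$ and almost every $x$.

**Lemma 6.** *The projection $f_K$ is estimable. If $F$ is estimable and $\delta\le F\le1-\delta$ for a known $\delta\in(0,1/2)$, then a coin with success probability $F_K(x)$ can be flipped using almost surely finitely many evaluations.*

**Proof.** Bounded Borel functions of $(x,K(x))$ are estimable. The class is closed under continuous functions of finitely many members, by uniform continuity. It is closed under integration of coordinates, by averaging independent estimates at uniform points. It is also closed under uniform limits.

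The class is therefore closed under $D$. The Neumann series in Lemma 4 show that it is closed under $M_f$ whenever $f$ is estimable and $G^{-1}\le f\le G$. The proof of Lemma 1 builds $f_K$ from a fixed number of the iterations in Lemma 5. These converge uniformly in $K$, so $f_K$ is estimable.

For the coin we follow the recursion of [9]. Put $\epsilon=2\delta$ and $F_1=(2F-1)/(1-\epsilon)\in[-1,1]$. Given an estimable $F_j\in[-1,1]$, take an estimate $\xi_j\in[-1,1]$ with error at most $\epsilon$, and put
$$F_{j+1}=(F_j-\mathbb E\xi_j)/\epsilon.$$
This lies in $[-1,1]$. It is estimable, because $\mathbb E\xi_j$ can be estimated by averaging. Unrolling gives $F_1=\sum_{j\ge1}\epsilon^{j-1}\mathbb E\xi_j$.

Choose $j$ with probability $(1-\epsilon)\epsilon^{j-1}$, compute $\xi_j$, and declare success with probability $(1+\xi_j)/2$. The overall success probability is $(1+(1-\epsilon)F_1)/2=F$. ∎

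**Proof of Theorem 3.** For Step 2, use rejection sampling with uniform proposals and acceptance probability $g/(2G(b))$. Lemma 6 supplies the coin. This procedure depends on $b$ and $\max(K,b)$, but not otherwise on $\kappa$.

Step 3 returns a point with sub-density $h=g\,\mathbf 1\{K\ge b\}(1-\eta)^{n_0}$. By Lemma 3, $h\le(1-\eta)f_K$. The algorithm is thus exact once Step 4 is implemented. Almost surely, that step is reached only if $\eta>0$.

Put $c_0=1/G(\kappa)$ and $F=f_K-h-c_0\eta$. This quantity is nonnegative, and it is estimable over all weights $K\ge\kappa$. Draw uniform points until two have $K<b$. If this takes $n$ draws, put $\hat\eta=1/(n-1)$. This is Haldane's estimator [14]. It is positive and unbiased, since
$$\mathbb E\hat\eta=\sum_{n\ge2}\eta^2(1-\eta)^{n-2}=\eta.$$
Given $\hat\eta$, the quantity $(F+c_0\hat\eta)/(G(\kappa)+2)$ is bounded away from zero and one by a known amount. Lemma 6 gives a coin for it. Averaged over $\hat\eta$, the coin has success probability $(f_K-h)/(G(\kappa)+2)$. Rejection sampling with uniform proposals, and a fresh $\hat\eta$ for each proposal, implements Step 4.

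Now fix a continuous $\lambda$, with $b_0=\min\sigma(\lambda)$, and let $\kappa\to0$. The smallest value in Step 1 tends to $b_0$. Eventually $b$ is one of the at most three powers of two in $[b_0/4,b_0]$, and Step 4 is never reached. Steps 1 and 3 then use $O(r(\kappa))$ evaluations. The cost of Step 2 is almost surely finite and has one of at most three fixed distributions. Since $r(\kappa)\to\infty$, the theorem follows. ∎

### A.5 Proof of Theorem 4

Let $Q$ be the supremum in the statement. We may assume that $Q<\infty$ and $\kappa+\varepsilon\le1/36$, since otherwise the bound is trivial. Choose a rational $\delta\in[8(\kappa+\varepsilon),9(\kappa+\varepsilon)]$, so that $\delta\le1/4$. Take $A\in\mathcal A$ and a coordinate $i\notin A$ that belongs to another member of $\mathcal A$.

Let $\chi:[0,1]\to[0,1]$ be continuous, vanish at both endpoints, and satisfy $(\int\chi)^d\ge1-\kappa$. For $\xi\in\{\pm1\}^n$, put $s_\xi(t)=\xi_j\chi(nt-j+1)$ on the $j$th of $n$ equal cells. Define $\lambda_\xi$ by
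$$2\sigma(\lambda_\xi(x))=1+(1-2\kappa)\,s_\xi(x_i)\prod_{l\in A}s_{(1,-1)}(x_l).$$
No member of $\mathcal A$ contains $A\cup\{i\}$. Hence $\lambda_\xi\in\mathcal L$ whenever exactly half the signs are positive.

Let $E$ be the event that the cell of $X_i$ has positive sign and that an odd number of the $X_l$, $l\in A$, exceed $1/2$. For balanced signs,
$$P(E)\le\tfrac14\big(1-(1-2\kappa)(1-\kappa)\big)+\varepsilon\le\delta/8.$$
Suppose instead that a fraction $1/2+\delta$ of the signs is positive. The marginal constraints give the two conditions defining $E$ probabilities $1/2+\delta$ and $1/2$. Thus $P(E)\ge\delta$.

Let $P_0$ and $P_1$ describe the run when $\xi$ is uniform among sign vectors of the first and second kind. Fix an integer $M>8Q/\delta$ and put $E'=E\cup\{N>M\}$. Markov's inequality gives $P_0(E')\le\delta/4$, while $P_1(E')\ge\delta$.

The event $E'$ is determined by the seed, the signs of the cells visited by the first $\min(N,M)$ evaluations, and, if $N\le M$, the sign of the output's cell. Each new sign is a draw without replacement. Let $n\to\infty$ through values for which both kinds of vector exist. The conditional KL divergence of each new sign tends uniformly to $-\frac12\log(1-4\delta^2)$, which is less than $3\delta^2$.

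Under $P_0$, at most $Q+1$ signs are revealed on average. For large $n$, the chain rule, data processing and the Hellinger lower bound on KL divergence give
$$3\delta^2(Q+1)\ge\Big(\sqrt{P_1(E')}-\sqrt{P_0(E')}\Big)^2\ge\delta/4.$$
Therefore $Q+1\ge1/(12\delta)\ge1/(108(\kappa+\varepsilon))$. ∎
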